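# Tight Worst-Case Energy Bounds for Reliable Batch Broadcast with Feedback in Lossy Duty-Cycled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A code update consists of many packets, which a wireless network may mix by coding. We ask how much expected transmission energy is needed to deliver a batch of $B$ packets to all $n$ nodes of a network with lossy links, duty cycles and adjustable power. Losses are independent across transmissions, and a central scheduler learns all receptions at no cost. A cut-set linear program bounds the energy per packet from below and is known to be attained as $B\to\infty$. For $B\ge\ln^2 n$, we prove that the worst-case ratio of the optimum to this bound is $\Theta(1+\log n/\log B)$. The upper bound holds for every topology, wake-up pattern, set of power levels and correlation among receivers. It yields an approximation algorithm with this ratio against all adaptive coded protocols. The algorithm takes expected polynomial time when links are independent and the inverse link qualities and the power ratio are polynomially bounded. The lower bound uses very weak links, but these are independent and reciprocal, with one power level and no sleeping. In contrast, for reciprocal links whose inverse qualities and power ratio are bounded by constants, we obtain the ratio $O(1+\log\Delta/B)$, where $\Delta$ is the maximum degree.

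## I. INTRODUCTION

A sensor network that is being reprogrammed must bring every packet of an update to every node, over links that lose packets and to receivers that are often asleep. Han, Luo, Xiang, Xiao and Huang [1] asked how little expected transmission energy reliable delivery requires. For one packet sent along a fixed tree to $k$ nodes, they gave an $O(\log\Delta\log k)$-approximation. Its hidden constant depends on a floor $\Lambda$ on link quality and on the ratio of the power levels.

For one packet a logarithmic ratio is unavoidable unless P = NP, because choosing transmission slots contains set cover. An update, however, has many packets. For an unboundedly long coded stream the difficulty disappears: the least energy per packet is the value $\mathrm{LP}$ of a cut-set linear program [6], [7]. Real updates lie between these extremes, and even long files are coded in batches of limited size [9]. In a single-hop network with constant loss probability, batches of about $\log n$ packets already come within a constant factor of the limit [10]. How large must they be in a general network?

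We answer this question for broadcast with central scheduling and free reception feedback. Let $\mathrm{OPT}_B$ be the least expected energy for a batch of $B$ packets, over all adaptive protocols and all codes. Our main result (Theorem 5) is that, for $B\ge\ln^2 n$,

$$\sup_{\text{networks with at most } n \text{ nodes}}\ \frac{\mathrm{OPT}_B}{B\cdot \mathrm{LP}}=\Theta\Big(1+\frac{\log n}{\log B}\Big).$$

The upper bound comes from an algorithm whose ratio does not depend on link qualities, power levels or duty cycles. The ratio is $O(\log n/\log\log n)$ at $B=\lceil\ln^2n\rceil$ and constant at $B=n^{\varepsilon}$. The lower bound shows that a constant worst-case ratio to the cut-set bound requires batches of polynomial size.

We also show that the assumptions of [1] change the answer. With reciprocal links, a constant quality floor and a constant power ratio, energy $O((B+\log\Delta)\,\mathrm{LP})$ suffices for every $B$ (Theorem 3).

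Section II discusses earlier work and Section III defines the problem. The algorithms are given in Section IV and analyzed in Section V. Section VI contains the lower bound, and Section VII concludes. Proofs are in the Appendix.

## II. RELATED WORK

**One Packet over Reliable Links:** Logarithmic approximations for minimum-energy broadcast [2] build on the spider method of Klein and Ravi [3]. They do not model losses or coding.

**One Packet over Unreliable Links:** The guarantee of [1] is relative to the best fixed tree and schedule. Opportunistic flooding [4] also uses links outside a tree, without an energy guarantee. For a single destination, Lott and Teneketzis [5] found the optimal adaptive policy. Our Lemma 2 is a form of their result.

**Unbounded Coded Streams:** Random linear coding attains the cut-set bound of lossy wireless networks [7], [8]. Lun et al. [6] used this to express minimum-cost multicast as a linear program. For finite blocks they suggest rounding every rate up, which adds an error term for each link.

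**Finite Batches:** Swapna, Eryilmaz and Shroff [10] located the threshold $B=\Theta(\log n)$ for single-hop broadcast. Line networks are treated in [11], [12], and batched codes with an outer code in [13].

**Summary:** We know of no earlier tight bound in terms of batch size for general lossy networks. We also know of no sublogarithmic approximation for such networks with batches much smaller than $n$. We borrow laminar duals and uncrossing from [14], [15], and the determinant argument for random codes from [16]. The idea of giving every node a small supply, so that only small cuts need a union bound, is adapted from partial sparsification [17]. The additive logarithm in Theorem 3 parallels that for covering integer programs [18]. The main new ingredients are a reduction of a lossy network to a few hubs (Lemma 5) and the construction of Section VI.

## III. MODEL AND PROBLEM DEFINITION

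The network has a node set $V$ and a source $s$. Throughout, $2\le|V|\le n$ and $n\ge55$. There is a finite set of transmission *modes*. Mode $a$ has a sender $u_a$, an energy cost $c_a>0$ and a random reception set $J_a\subseteq V$, where by convention $u_a\in J_a$. The distribution of $J_a$ is arbitrary, and each use draws it afresh. Every node is reachable from $s$ through links of positive probability.

The duty-cycled networks of [1] are a special case. A mode is a triple (node, time slot, power level), and its cost is the power. Each neighbor that is awake in that slot receives independently, with probability equal to its link quality. Whenever the receivers of every mode are independent, we say that the network has *independent links*.

A *protocol* makes one transmission at a time. It chooses the mode from the earlier reception sets and its own random bits, but not from the payloads. As in [1], only data transmissions are charged, so feedback, other control information and waiting for a slot are free. The source holds $B$ packets. Each transmission carries one packet's worth of any function of the sender's data.

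A *journey* from $v_0$ to $v_r$ is a sequence of $r\ge0$ transmissions in time order, the $i$th sent by $v_{i-1}$ and received by $v_i$. Journeys are *disjoint* if they share no transmission.

**Definition 1 (Rank):** The rank of $v\neq s$ is the least number of transmissions whose deletion destroys all journeys from $s$ to $v$, capped at $B$. A node is *complete* if it is $s$ or has rank $B$.

**Definition 2 (BD Problem):** The Batch Dissemination (BD) problem is to find a protocol that makes every node complete with probability one and has minimum expected energy. The infimum is denoted by $\mathrm{OPT}_B$.

Repeating a broadcast tree solution of [1] $B$ times is one such protocol. A general protocol may also overhear, code, and vary a node's power between transmissions.

A transmission *enters* a set $X$ if its sender is outside $X$ and its reception set meets $X$. Let $e_a(X)$ be the probability that a use of $a$ enters $X$. The program of [6], in cut form, is

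$$\mathrm{LP}=\min\Big\{\sum_a c_ax_a:\ x\ge0,\ \ \sum_a x_ae_a(X)\ge1\ \text{ for all }\emptyset\ne X\subseteq V\setminus\{s\}\Big\}.\tag{1}$$

**Lemma 1:**

1. Under any code, only complete nodes can decode the batch.
2. If all nodes are complete after $Z$ transmissions, random linear coding over $\mathbb F_q$ lets all of them decode, except with probability at most $nBZ/q$.
3. $\mathrm{OPT}_B\ge B\cdot\mathrm{LP}$.

We assume that packets are long enough to allow $q\ge2nB\,\mathbb E[Z]$. Restarting after a decoding failure then at most doubles the energy, so we work only with journeys from now on.

**Definition 3 (Bounded Network):** A network is $\Lambda$-*bounded* if both of the following hold.

1. Each mode $a$ reaches each node $v\ne u_a$ with probability either $0$ or at least $\Lambda$. In the latter case $a$ *covers* $v$.
2. If some mode of $u$ covers $v$, then some mode of $v$ covers $u$.

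The resulting undirected graph is $G$, and its maximum degree is $\Delta$.

The networks of [1], where links below $\Lambda$ are discarded, are $\Lambda$-bounded. Only Algorithm 2 and Theorem 3 use this assumption.

Below, $x$ is an optimal solution of (1). We write $\mu(u)=\sum_{a:u_a=u}c_ax_a$, so that $\sum_u\mu(u)=\mathrm{LP}$. All hidden constants are absolute.

## IV. APPROXIMATION ALGORITHMS

The main algorithm completes a sequence of hub sets whose size bounds grow by a factor $K=B^{\Omega(1)}$ at each step. Each step costs $O(B\cdot\mathrm{LP})$, however large $K$ is. To achieve this, the hubs mix packets among themselves and use the other nodes only as carriers.

### A. Relays and Hub Layers

A *relay* moves one packet. Its current holder either stops or transmits, and after a transmission one receiver becomes the holder. In a *priority relay*, each node has one fixed mode or always stops, and a fixed order of the nodes selects the next holder. There are finitely many priority relays.

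Given rewards $g:V\to\mathbb R\cup\{-\infty\}$, the *value* $\varphi(v)$ is the supremum of $\mathbb E[g(\text{last holder})-\text{energy}]$ over relays that start at $v$.

**Lemma 2 (cf. [5]):** Every finite value is attained by a priority relay. Moreover, with $U(t)=\{v:\varphi(v)>t\}$, every mode $a$ satisfies

$$\int_{-\infty}^{\infty}e_a(U(t))\,dt\le c_a.\tag{2}$$

Let $d(w,v)$ be the least expected energy of a relay from $w$ to $v$, and let $D(v,r)=\{w:d(w,v)\le r\}$. Then $-d(\cdot,v)$ is the value for reward $0$ at $v$ and $-\infty$ elsewhere. For $0\le r<d(s,v)$, the set $D(v,r)$ is a cut in (1). Integrating over $r$ and using (2) gives $d(s,v)\le\mathrm{LP}$. A relay to a specified node will always be an optimal one.

It is convenient to allow a *null mode*, with sender $s$, cost $0$ and reception set $\{s\}$.

**Definition 4 (Hub Layer):** A hub layer consists of a set $H\ni s$, rates $x'_b\ge0$ on the modes with senders in $H$, and radii $r(v)\ge0$ for $v\in V$. The null mode has rate $1$. With $D_v=D(v,r(v))$, every $v\in V$ must satisfy

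$$\rho_v:=\sum_bx'_b\Pr[J_b\text{ meets }D_v]\ge\tfrac12 .$$

**Lemma 3:** For every scale $\theta>0$ and every $T\subseteq V$, there is a hub layer with

$$|H|\le1+\frac{8\,\mathrm{LP}}\theta,\qquad\sum_bc_bx'_b\le8\,\mathrm{LP},$$

$$\sum_u\mu(u)r(u)\le64\,\theta\,\mathrm{LP},\qquad\sum_{v\in T}r(v)\le64\,\theta|T|.$$

### B. Communication Between Hubs

Fix a layer from Lemma 3 at scale $\theta$. A *burst* of a non-null mode $a$ consists of $N_a=\lceil\theta/c_a\rceil$ uses of $a$. Put $z_a=x_a/N_a$.

**Definition 5 (Spray):** In a spray of type $b$, the *origin* $h=u_b$ transmits once in mode $b$ and reaches a set $J$. Then, independently for each non-null mode $a$ such that $J$ meets $D_{u_a}$, the following is done $\mathrm{Poisson}(z_a/\rho_{u_a})$ times: relay from a node of $J\cap D_{u_a}$ to $u_a$, and perform a burst of $a$. The *outcome* is $(h,W)$, where $W$ is the union of $J$ and the reception sets of the bursts.

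A spray thus imitates a random sample of the transmissions prescribed by $x$. It remains to carry the packet from $W$ back to hubs.

**Definition 6 (Plan):** Consider a finite list of outcomes $(h_i,W_i)$ with masses $\nu_i>0$. A plan $f$ assigns an intensity $f_{i,P}\ge0$ to each priority relay $P$ that starts in $W_i$ and almost surely ends in $H$, subject to $\sum_Pf_{i,P}\le n$. Define

$$f_i(X)=\sum_Pf_{i,P}\Pr[P\text{ ends in }X],\qquad\kappa_f(X)=\sum_{i:h_i\notin X}\nu_i\min\{1,f_i(X)\},$$

$$\mathrm{cost}(f)=\sum_{i,P}\nu_if_{i,P}\,\mathbb E[\text{energy of }P].$$

The plan is $\gamma$-*good* if $\mathrm{cost}(f)\le2\gamma(\mathrm{LP}+\theta|H|)$ and $\kappa_f(X)\ge\gamma$ for every nonempty $X\subseteq H\setminus\{s\}$.

Let $R=\sum_bx'_b$ and $M=\lceil576\,nR\rceil$.

**Definition 7 (Exchange):** An exchange of type $b$ proceeds as follows.

1. Perform a spray of type $b$.
2. Simulate, without transmitting, $M-1$ independent sprays with types drawn from $x'/R$. Insert the real outcome into this list at a uniformly random position $i$. Give every entry mass $R/M$.
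3. If the list has a $\frac1{72}$-good plan, choose one as a function of the list alone. Run each relay $P$ independently $\mathrm{Poisson}(f_{i,P})$ times.

The exchange *enters* $X\subseteq H$ if its origin is outside $X$ and a relay of step 3 ends in $X$.

An exchange that enters $X$ contains a journey from its origin to $X$. A *round of volume* $\beta$ performs $\mathrm{Poisson}(288\,\beta x'_b)$ independent exchanges of each type $b$.

### C. Solving BD in General Networks

Algorithm 1 takes an integer $K\ge2$ with $B\ge K^2\ln n$. Its largest hub set is $H_0=V$. There, an exchange is a single transmission, and a round of volume $\beta$ uses each mode $a$ a $\mathrm{Poisson}(\beta x_a)$ number of times.

**Algorithm 1: HUB-BD**

1. Solve (1). Set $H_0=V$, $L=\lceil\log_Kn\rceil$ and $\theta_j=K^j\,\mathrm{LP}/n$.
2. For $j=1,\dots,L$, build layer $j$, with hub set $H_j$, by Lemma 3 with $\theta=\theta_j$ and $T=H_{j-1}$.
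3. Run $B$ relays from $s$ to each node of $H_L$.
4. For $j=L-1,\dots,0$, repeat the following *attempt* until it succeeds.
   - **Seed.** Use each mode $b$ of layer $j+1$ a $\mathrm{Poisson}(64Bx'_b)$ number of times. A *ticket* of $v$ is one of these transmissions whose reception set meets the set $D_v$ of layer $j+1$.
   - **Fetch.** Each $v\in H_j$ that has tickets draws $\lceil4B/K\rceil$ of them, uniformly with replacement. For each draw, relay to $v$ from a receiver of that ticket in $D_v$.
   - **Mix.** Run $2K$ rounds of volume $32B/K$ on $H_j$.

   The attempt succeeds if, for every $v\in H_j\setminus H_{j+1}$, it contains $B$ disjoint journeys from $H_{j+1}$ to $v$.

**Theorem 1:** Suppose that links are independent, the data are rational, and Bernoulli and Poisson variables can be sampled in unit time. Then Algorithm 1 runs in expected time polynomial in the input size, $n$, $B$ and $\mathrm{LP}/c_{\min}$.

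A spanning arborescence gives $\mathrm{LP}\le nc_{\max}/p_{\min}$, where $p_{\min}$ is the least positive link quality. So $\mathrm{LP}/c_{\min}$ is polynomial in $n$ whenever $1/p_{\min}$ and $c_{\max}/c_{\min}$ are.

### D. Solving BD in Bounded Networks

Write $|y|=\sum_ay_a$ for a rate vector $y$. The $y$-*coverage* of a node is the total rate of the modes that cover it. To *serve* a node is to let a complete neighbor transmit until the node has heard it $B$ times.

**Algorithm 2: BOUNDED-BD**

1. Solve (1). Set $x^0=x$, $V_0=V\setminus\{s\}$ and $\beta=16(B+\ln\Delta)/\Lambda$.
2. For $i=0,1,\dots$, while $V_i\neq\emptyset$:
   - Choose a set $Q_i$ of at most $\lceil2|x^i|\rceil$ modes so that the *late* modes have total $x^i$-rate at most $|x^i|/4$. A mode is late if its sender lies in $V_i$ and is not covered by $Q_i$.
   - Let $x^{i+1}=2x^i$ on the late modes and $0$ elsewhere. Let $V_{i+1}$ consist of the nodes of $V_i$ with $x^{i+1}$-coverage at least $1$.
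3. Find a tree in $G$ with $O(|x|)$ edges that contains $s$ and the senders of all $Q_i$. Serve its nodes outward from $s$.
4. For each stage $i$ in increasing order:
   - Use each mode of $Q_i$ a $\mathrm{Poisson}(\beta)$ number of times. Serve every node covered by $Q_i$ that is still incomplete.
   - Use each mode $a$ that is not late a $\mathrm{Poisson}(\beta x^i_a)$ number of times. Serve every node of $V_i\setminus V_{i+1}$ that is still incomplete.

## V. PERFORMANCE ANALYSIS

### A. Reducing the Network to Its Hubs

We first show that exchanges satisfy all cut constraints on $H$ at once, at cost $O(\mathrm{LP}+\theta|H|)$. Handling cuts of different sizes separately would cost $\mathrm{LP}$ for every doubling of the size. This would cancel the gain from a large $K$.

Fix a layer from Lemma 3. A set $X\subseteq H\setminus\{s\}$ *owns* a node $u$ if modes with senders in $X$ contribute more than half of $\rho_u$. Disjoint sets cannot own the same node. For $Y\subseteq V$, call the pair $(X,Y)$ *exposed* if $s\in Y$ or

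$$\sum_{a:\,X\text{ does not own }u_a}z_a\Pr[\text{a burst of }a\text{ meets }Y]\ge\tfrac16 .$$

**Lemma 4:** If $(X,Y)$ is exposed, then

$$\sum_{b:u_b\notin X}x'_b\Pr[\text{the set }W\text{ of a type-}b\text{ spray meets }Y]\ge\tfrac1{36}.$$

**Lemma 5 (Hub Reduction):** Let $\gamma>0$. Suppose that, for every exposed pair $(X,Y)$, a list of outcomes gives mass at least $\gamma$ to the entries with $h_i\notin X$ and $W_i\cap Y\ne\emptyset$. Then the list has a $\gamma$-good plan.

The proof grows a moat around each set of a laminar dual solution. If a moat is crossed mostly by nodes that its set does not own, then sprays from outside already reach it. All other moats are charged to nodes that their sets own. The owners of one node form a chain, and the whole chain charges each mode at most its cost.

**Lemma 6:** A round of volume $\beta$ has expected energy $O(\beta(\mathrm{LP}+\theta|H|))$. For each nonempty $X\subseteq H\setminus\{s\}$, the number of its exchanges that enter $X$ is Poisson with mean at least $\beta$.

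### B. Analyzing the HUB-BD Algorithm

**Lemma 7:** Each attempt has expected energy $O(B\cdot\mathrm{LP})$ and succeeds with probability at least $1/2$.

**Theorem 2:** In every network, for integers $K\ge2$ and $B\ge K^2\ln n$, Algorithm 1 completes all nodes with expected energy $O(B\cdot\mathrm{LP}\cdot\lceil\log_Kn\rceil)$. In particular, if $B\ge\ln^2n$ and $K=\lfloor B^{1/4}\rfloor$, the expected energy is

$$O\Big(1+\frac{\log n}{\log B}\Big)\cdot B\cdot\mathrm{LP}\ \le\ O\Big(1+\frac{\log n}{\log B}\Big)\cdot\mathrm{OPT}_B .$$

Because this holds for all costs, it also bounds the use of each mode separately, and hence the expected drain on each battery.

**Corollary 1:** Let $B\ge\ln^2n$, and let $y$ be any feasible solution of (1). Some protocol completes all nodes and uses each mode $a$ at most $O(1+\log n/\log B)\,By_a$ times in expectation.

### C. Analyzing the BOUNDED-BD Algorithm

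**Theorem 3:** In a $\Lambda$-bounded network, for every $B\ge1$, Algorithm 2 completes all nodes with expected energy

$$O\Big(\frac{c_{\max}}{\Lambda\,c_{\min}}\Big)\,(B+\ln\Delta)\,\mathrm{LP}.$$

The factor $B+\ln\Delta$ is best possible. A star with center $s$, unit costs and independent links of quality $1/2$ has $\mathrm{LP}=2$. It needs $\Omega(\log\Delta)$ expected transmissions before every leaf has heard anything.

## VI. THE PRICE OF WEAK LINKS

We now construct networks on which Theorem 2 is tight. Fix an integer $k\ge2$ and let $m=Bk^2$. Take the complete $m$-ary tree of height $k$, with leaves at height $0$. Each tree vertex $w$ becomes a set $C_w$ of network nodes.

- A leaf is a single node.
- A vertex of height $j\ge1$ is a clique of $n_j$ nodes joined by perfect links. Here $n_1=1$, and $n_j=m^{j-1}/k$ for $j\ge2$.
- Each node of that clique has a link, in both directions, to each leaf below $w$. Its quality is $q_j=1/(m^jn_j)$.

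The source lies in the root clique. Each node has one mode, of unit cost, and all links are independent. There are $m^k$ leaves and at most $2m^{k-1}$ other nodes.

In the linear program, all leaves transmit at a constant rate, and each transmission serves every height at once. A small batch cannot imitate this. Fresh data for a typical clique is held in only a few of its child subtrees, so each height needs its own transmissions.

**Theorem 4:** This network has $\mathrm{LP}\le6m^k$. Every protocol that ends with expected rank at least $B'$ at every node has expected energy at least $\frac{k-1}{12}\,B'\cdot\mathrm{LP}$. In particular, $\mathrm{OPT}_B\ge\frac{k-1}{12}\,B\cdot\mathrm{LP}$.

The case $B'<B$ shows that the loss per unit of rank persists when a batch is only partly delivered, as happens under an outer code [13].

**Theorem 5:** For $n\ge55$ and $B\ge\ln^2n$, the supremum of $\mathrm{OPT}_B/(B\cdot\mathrm{LP})$ over networks with at most $n$ nodes is $\Theta(1+\log n/\log B)$. The same holds over always-active networks with one power level and independent, reciprocal links.

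## VII. CONCLUSION

With central scheduling and free feedback, batches of $B\ge\ln^2n$ packets cost a factor $\Theta(1+\log n/\log B)$ more energy per packet than unbounded coded streams, in the worst case. Under the assumptions of [1], batches of $\log\Delta$ packets already give a constant factor.

Our constants are large, and we make no claim about practical performance. The link qualities in Section VI do not come from a planar path-loss model. The lower bound is relative to the cut-set bound and is not a hardness-of-approximation result. We leave open the law for $B<\ln^2n$, its analogue for multicast, and distributed implementations.

## APPENDIX

We use $1-e^{-t}\ge t/2$ on $[0,1]$ and $1-e^{-t}\ge t/3$ on $[0,2]$. We also use the Chernoff bound in the following form. A Poisson variable, or a sum of independent $[0,1]$ variables, with mean at least $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

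**Proof of Lemma 1:** (1) Fix the transmissions and their reception sets. Let $F$ be a set of transmissions whose deletion destroys all journeys from $s$ to $v$. By induction on time, a node not yet reached by a journey avoiding $F$ holds only a function of the payloads of $F$. If $|F|<B$, these cannot determine the batch.

(2) Menger's theorem gives $B$ disjoint journeys to each $v\ne s$. Consider the determinant of the coding vectors of their last transmissions. It is a polynomial of degree at most $BZ$ in the local coding coefficients. It is nonzero, because forwarding a different source packet along each journey gives the identity matrix. Apply the Schwartz–Zippel lemma and a union bound over $v$.

(3) Let $\emptyset\ne X\subseteq V\setminus\{s\}$. Every journey from $s$ to $X$ has a transmission that enters $X$, so at least $B$ transmissions enter $X$. If mode $a$ is used $y_a$ times in expectation, then $\sum_ay_ae_a(X)\ge B$. Thus $y/B$ is feasible in (1). ∎

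**Proof of Lemma 2:** We construct labels $\varphi$ and show that they are the values. Lower $t$ from $+\infty$. An unlabeled node $u$ receives the label $t$ at the first of two events:

- $t$ reaches $g(u)$, and $u$ becomes a stopping node;
- a mode $a$ of $u$ satisfies $\int_t^\infty e_a(U(t'))\,dt'=c_a$, and $u$ is assigned $a$.

Nodes that are never labeled get $-\infty$. Then $\varphi\ge g$. Inequality (2) holds because $e_a(U(t))=0$ for $t<\varphi(u_a)$. A node that is never labeled cannot reach a labeled node, since otherwise the integral would diverge.

For a labeled sender, the integral in (2) equals $\mathbb E[\max_{v\in J_a}\varphi(v)]-\varphi(u_a)$. Hence the holder's label minus the energy spent is a supermartingale under every relay. So no relay earns more than the label of its start.

Now use the assigned modes, with priority to earlier labels. The same quantity is then a martingale, and each transmission raises the label with positive probability. This relay ends in finite expected time at a stopping node, where $\varphi=g$. It therefore earns exactly the label of its start. ∎

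**Proof of Lemma 3:** Sample each node $u$ independently with probability $p_u=\min\{1,\mu(u)/\theta\}$. Let $H$ be the sample together with $s$. Set $x'_a=x_a/p_{u_a}$ if $u_a$ is sampled, set $x'_a=0$ otherwise, and add the null mode. The sample has expected size at most $\mathrm{LP}/\theta$, and $\mathbb E\sum_bc_bx'_b=\mathrm{LP}$.

Let $r(v)$ be the least radius for which $\rho_v\ge1/2$. The null mode ensures $r(v)\le d(s,v)$. Fix $0<r<d(s,v)$ and put $\ell_a=\int_0^re_a(D(v,t))\,dt$. By (1) and (2),

$$\sum_ax_a\ell_a\ge r,\qquad\ell_a\le c_a,\qquad\Pr[J_a\text{ meets }D(v,r)]\ge\ell_a/r.$$

So $r(v)>r$ implies $\sum_ax'_a\ell_a/\theta<r/(2\theta)$.

Group this sum by sender. The terms are independent, and their total mean is at least $r/\theta$. A term with $p_u<1$ is at most $\mu(u)/(p_u\theta)=1$. A term with $p_u=1$ is constant and can be split into pieces of size at most $1$. Hence $\Pr[r(v)>r]\le e^{-r/(8\theta)}$, and $\mathbb E\,r(v)\le8\theta$.

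By Markov's inequality, each of the four claimed bounds fails with probability at most $1/8$. All of them hold with probability at least $1/2$. ∎

**Proof of Lemma 4:** If $s\in Y$, the null mode alone contributes $1$. Otherwise, for each $u$ not owned by $X$, choose

$$0\le\zeta_u\le\sum_{a:u_a=u}z_a\Pr[\text{a burst of }a\text{ meets }Y]$$

so that $\sum_u\zeta_u=1/6$.

Condition on the first reception set $J$ of a spray. The number of bursts that meet $Y$ is then Poisson with mean at least

$$\xi(J)=\sum_{u:\,J\text{ meets }D_u}\zeta_u/\rho_u .$$

Since $\xi(J)\le1/3$, the set $W$ meets $Y$ with probability at least $\xi(J)/3$. For each $u$ not owned by $X$, senders outside $X$ contribute at least half of $\rho_u$. Therefore

$$\sum_{b:u_b\notin X}x'_b\,\frac{\mathbb E\,\xi(J_b)}3\ge\frac16\sum_u\zeta_u=\frac1{36}.\qquad∎$$

**Proof of Lemma 5:** For $y\ge0$ indexed by the nonempty subsets of $H\setminus\{s\}$, let

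$$\Psi(f,y)=\sum_Xy_X(\kappa_f(X)-\gamma)-\mathrm{cost}(f).$$

Plans form a compact convex set. The function $\Psi$ is continuous, concave in $f$ and affine in $y$. By the minimax theorem [19], $\max_f\inf_y\Psi=\inf_y\max_f\Psi$. It therefore suffices to find, for each $y$, a plan with

$$\Psi(f,y)\ge-2\gamma(\mathrm{LP}+\theta|H|).\tag{3}$$

Indeed, a single plan then satisfies (3) for all $y$. Taking $y=0$ bounds its cost, and letting one $y_X$ tend to infinity gives $\kappa_f(X)\ge\gamma$.

*Step 1: Uncrossing.* The function $\min\{1,f_i(X)\}$ is nonnegative, monotone and submodular. Multiplying such a function by $\mathbf 1[h_i\notin X]$ preserves submodularity, so $\kappa_f$ is submodular.

Consider the vectors $y'\ge0$ that have the same sum as $y$ and satisfy $\Psi(f,y')\le\Psi(f,y)$ for all $f$. They form a nonempty compact set. Choose one that maximizes $\sum_Xy'_X|X|^2$. If two sets in its support intersected without being nested, moving weight to their union and intersection would contradict this choice. We may thus assume that the support $\mathcal F$ of $y$ is laminar. Then $|\mathcal F|\le2|H|$.

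*Step 2: Moats.* For $X\in\mathcal F$, define the reward

$$g_X(h)=\sum_{Y\in\mathcal F:\,h\in Y\subseteq X}y_Y\qquad(h\in X),$$

with $g_X=-\infty$ outside $X$. Let $\varphi_X$ be its value and $U_X(t)=\{v:\varphi_X(v)>t\}$. For $t<y_X$ we have $X\subseteq U_X(t)$.

Let $\tau_X$ be the supremum of the $t\in[0,y_X)$ for which $(X,U_X(t))$ is exposed, or $0$ if there is none. By monotonicity, this pair is exposed for all $0\le t<\tau_X$.

*Step 3: The plan.* For entry $i$, let $\Phi_X=\max_{v\in W_i}\varphi_X(v)$. Call $X\in\mathcal F$ *live* if $h_i\notin X$ and $\Phi_X>0$. For each minimal live set $X$, give intensity $1$ to a priority relay from $W_i$ that attains $\Phi_X$. This relay ends in $X$. The minimal live sets are disjoint, so the total intensity is at most $n$.

Consider the quantity $\sum_{Y\not\ni h_i}y_Y\min\{1,f_i(Y)\}$ minus the expected energy of these relays. For a minimal live $X$, the sets $Y\subseteq X$ and the relay of $X$ together contribute exactly $\Phi_X$. Every other live set $X$ contains a minimal one, so it contributes $y_X$. The quantity is therefore at least

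$$\sum_{X\text{ live}}\min\{\Phi_X,y_X\}=\sum_{X\in\mathcal F}\int_0^{y_X}\mathbf 1[h_i\notin X,\ W_i\text{ meets }U_X(t)]\,dt .$$

Multiply by $\nu_i$, sum over $i$, and apply the hypothesis for $t<\tau_X$. This gives

$$\Psi(f,y)\ge-\gamma\sum_{X\in\mathcal F}(y_X-\tau_X).\tag{4}$$

*Step 4: Senders that are not owned.* For $t\in(\tau_X,y_X)$, the set $U_X(t)$ is nonempty and omits $s$. Hence $\sum_ax_ae_a(U_X(t))\ge1$. Call such a level $t$ *foreign* if modes whose senders are not owned by $X$ contribute at least $1/2$ to this sum.

We claim that the foreign levels have measure at most $\theta$. Otherwise there are $t_0>\tau_X$ and a set $I\subseteq(t_0,y_X)$ of foreign levels with measure $\theta$. Put

$$\pi_a=\frac1\theta\int_Ie_a(U_X(t))\,dt.$$

One use of $a$ meets $U_X(t_0)$ with probability at least $\pi_a$. By (2), $\pi_a\le\min\{1,c_a/\theta\}$, so $N_a\pi_a\le2$. A burst of $a$ therefore meets $U_X(t_0)$ with probability at least $N_a\pi_a/3$. Summing over the modes whose senders are not owned by $X$,

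$$\sum_az_a\frac{N_a\pi_a}3=\frac13\sum_ax_a\pi_a\ge\frac16 .$$

Thus $(X,U_X(t_0))$ is exposed, which contradicts $t_0>\tau_X$. The claim follows, and it implies

$$\frac{y_X-\tau_X-\theta}2\le\sum_{a:\,X\text{ owns }u_a}x_a\int_0^{y_X}e_a(U_X(t))\,dt.\tag{5}$$

*Step 5: Senders that are owned.* Fix a mode $a$ with sender $u$. The sets of $\mathcal F$ that own $u$ intersect pairwise, so they form a chain $X_1\subset\dots\subset X_p$. Write $y_i,\varphi_i,U_i$ for the objects of $X_i$. We claim that

$$\sum_{i=1}^p\int_0^{y_i}e_a(U_i(t))\,dt\le c_a.\tag{6}$$

If $\varphi_i(u)\ge y_i$, then $u\in U_i(t)$ for all $t<y_i$, and the $i$th term vanishes. Let $j$ be the largest index with $\varphi_j(u)<y_j$. If there is none, (6) is trivial.

For $i\le j$, put $\sigma_i=y_{i+1}+\dots+y_j$, so that $\sigma_j=0$. Since $g_{X_j}\ge g_{X_i}+\sigma_i$, we have $U_i(t)\subseteq U_j(t+\sigma_i)$. For $i<j$ and $t\ge0$, we also have $t+\sigma_i\ge y_j>\varphi_j(u)$, so $u\notin U_j(t+\sigma_i)$. Hence

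$$e_a(U_i(t))\le e_a(U_j(t+\sigma_i))\qquad(i\le j,\ t\ge0).$$

The intervals $[\sigma_i,\sigma_i+y_i)$ are disjoint. So (2), applied to $\varphi_j$, proves (6).

Finally, sum (5) over $\mathcal F$ and use (6). This gives $\sum_X(y_X-\tau_X)\le2\,\mathrm{LP}+2\theta|H|$. Together with (4), it proves (3). ∎

**Proof of Lemma 6:** Weight the spray types by $x'$. The expected number of bursts of $a$ is then $\rho_{u_a}\cdot z_a/\rho_{u_a}=z_a$, and $z_a\le c_ax_a/\theta$. By Lemma 3, the weighted expected energy of the sprays is at most

$$\sum_bc_bx'_b+\sum_az_a\big(r(u_a)+N_ac_a\big)\le(8+64+1)\,\mathrm{LP}.$$

A round is equivalent to $\mathrm{Poisson}(288\,\beta R)$ exchanges with types drawn independently from $x'/R$. In such an exchange, the list is i.i.d., and the position of the real outcome is uniform and independent of the list.

Fix an exposed pair $(X,Y)$. By Lemma 4, an entry has $h_i\notin X$ and $W_i\cap Y\ne\emptyset$ with probability at least $1/(36R)$. These entries have total mass below $1/72$ with probability at most $e^{-M/(288R)}\le e^{-2n}$. There are at most $4^n$ pairs. So, by Lemma 5, a $\frac1{72}$-good plan exists with probability at least $1/2$.

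Given a list with such a plan, the exchange enters $X$ with probability

$$\frac1M\sum_{i:h_i\notin X}\big(1-e^{-f_i(X)}\big)\ge\frac{\kappa_f(X)}{2R}\ge\frac1{144R}.$$

Its step 3 has expected energy $\mathrm{cost}(f)/R$. Overall, an exchange enters $X$ with probability at least $1/(288R)$ and has expected energy $O(\mathrm{LP}+\theta|H|)/R$. Both claims follow. For $H_0$, they follow directly from (1). ∎

**Proof of Lemma 7:** For $j<L$ we have $\theta_j<\mathrm{LP}$, so $\theta_j|H_j|\le9\,\mathrm{LP}$. The three steps have the following expected energies.

- Seeding costs at most $512B\cdot\mathrm{LP}$.
- Fetching costs at most $(5B/K)\cdot64K\theta_j|H_j|=O(B\cdot\mathrm{LP})$, by the last bound of Lemma 3.
- Mixing costs $O(B\cdot\mathrm{LP})$, by Lemma 6.

For the success probability, consider three events.

(E1) *Every node of $H_j$ has at least $16B$ tickets.* Each count is Poisson with mean at least $32B$. So E1 fails with probability at most $ne^{-4B}$.

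(E2) *Any $K$ nodes of $H_j$ together draw at least $B$ distinct tickets.* Condition on a seeding that satisfies E1, and examine the first $4B$ draws of $K$ fixed nodes. While fewer than $B$ distinct tickets have appeared, each draw repeats one with conditional probability at most $1/16$. Failure needs $3B$ such repeats, which has probability at most $2^{4B}16^{-3B}$. So, given E1, the event E2 fails with probability at most $n^K2^{-8B}$.

(E3) *In every round, each nonempty $X\subseteq H_j\setminus\{s\}$ with $|X|<K$ is entered by at least $16B/K$ exchanges.* By Lemma 6, E3 fails with probability at most $2Kn^Ke^{-4B/K}\le2Kn^{-3K}$.

Since $B\ge K^2\ln n$, all three events hold with probability at least $1/2$. Assume that they hold and that the attempt fails at $v$. By Menger's theorem, some set $F$ of fewer than $B$ transmissions meets every journey from $H_{j+1}$ to $v$ within the attempt.

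Let $X_i$ be the set of nodes of $H_j$ that have a journey to $v$ avoiding $F$ and using only rounds $i+1,\dots,2K$. Then

$$\{v\}=X_{2K}\subseteq\dots\subseteq X_0\subseteq H_j\setminus\{s\}.$$

If $X_{i-1}=X_i$, then every exchange of round $i$ that enters $X_i$ contains a member of $F$.

Suppose that $|X_0|<K$. Then at least $K$ rounds have $X_{i-1}=X_i$. Distinct exchanges share no transmission, so E3 gives $|F|\ge16B$, a contradiction.

Hence $|X_0|\ge K$. By E2, seeding and fetching contain $B$ disjoint journeys from $H_{j+1}$ to $X_0$. One of them avoids $F$, and it extends to $v$ while avoiding $F$. This contradicts the choice of $F$. ∎

**Proof of Theorem 2:** Since $\theta_L\ge\mathrm{LP}$, we have $|H_L|\le9$. Step 3 completes $H_L$ with expected energy at most $8B\cdot\mathrm{LP}$, because $d(s,v)\le\mathrm{LP}$.

Suppose that $H_{j+1}$ is complete and an attempt succeeds. Let $v\in H_j\setminus H_{j+1}$, and delete fewer than $B$ transmissions. One of the $B$ disjoint journeys to $v$ survives, and its start is still reached from $s$ before the attempt. So $H_j$ is complete.

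The attempts for a given $j$ are i.i.d. By Lemma 7 and Wald's identity, each of the $L$ iterations costs $O(B\cdot\mathrm{LP})$ in expectation.

Finally, let $B\ge\ln^2n$, so that $B>16$. Then $K=\lfloor B^{1/4}\rfloor$ satisfies $K\ge2$, $K^2\ln n\le B$ and $\ln K\ge\frac18\ln B$. The comparison with $\mathrm{OPT}_B$ is Lemma 1. ∎

**Proof of Theorem 1:** We use three results from [20]. Submodular functions can be minimized in polynomial time. For rational polyhedra of polynomial vertex or facet complexity, separation and linear optimization are polynomially equivalent. A point of such a polyhedron can be decomposed in polynomial time into answers of the optimization oracle.

Each $e_a$ is submodular and, for independent links, has a product formula. Hence (1) is solvable in polynomial time. The labeling in Lemma 2 has at most $n$ events. The end distribution and energy of a priority relay solve a triangular rational system, so they have polynomial bit length. A layer needs at most two samples in expectation, and its radii are among the distances $d(w,v)$.

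We have $R\le1+8\,\mathrm{LP}/c_{\min}$. Thus $M$, the expected number of exchanges, and the expected number of real and simulated transmissions are polynomial in the stated parameters.

To find a good plan, describe entry $i$ by the vector $(f_i(\{h\}))_{h\in H}$ and an upper bound on its relay energy. This point ranges over $n\mathcal Q_i$. Here $\mathcal Q_i$ is the convex hull of $0$ and the pairs (end distribution, energy) of the permitted relays, extended upward in the energy coordinate.

Linear optimization over $\mathcal Q_i$ is easy. If energy has a positive price, it is Lemma 2. If the price is zero, we choose the best reachable hub, or the point $0$. If the price is negative, the problem is unbounded.

The constraints $\kappa_f(X)\ge\gamma$ are separated by submodular minimization, forcing each hub into $X$ in turn. Fixing the active branch of each minimum gives a violated linear inequality. So in polynomial time we find a good plan together with its relays, or learn that none exists.

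The success of an attempt with $Z$ transmissions is tested by at most $nB$ augmenting-path searches in a time-expanded graph of size $O(nZ)$. ∎

**Proof of Corollary 1:** Delete the modes with $y_a=0$. Let $\mathcal S$ be the set of vectors that dominate the expected usage vector of some protocol completing all nodes. It is convex and closed upward. Let $\alpha=O(1+\log n/\log B)$ be the factor in Theorem 2.

Suppose that $\alpha By$ is outside the closure of $\mathcal S$. Then some $c\ge0$ satisfies $\inf_{w\in\mathcal S}c\cdot w>\alpha B\,c\cdot y$. The inequality survives a small increase of all coordinates, so we may take $c>0$. This contradicts Theorem 2 for the costs $c$, under which $\mathrm{LP}\le c\cdot y$. Hence $\alpha By$ is in the closure, and $2\alpha By\in\mathcal S$ because $y>0$. ∎

**Proof of Theorem 3:** The singleton cuts of (1) give every $v\ne s$ an $x$-coverage of at least $1$. Hence $|x|\ge1$ and $|V|\le2\Delta|x|$. Also $|x|\le\mathrm{LP}/c_{\min}$.

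*The stages.* Every node of $V_i$ has $x^i$-coverage at least $1$, so $|x^i|\ge1$ while $V_i\ne\emptyset$. Draw $\lceil2|x^i|\rceil$ modes independently from $x^i/|x^i|$. Each node of $V_i$ stays uncovered with probability at most $e^{-2}$. By Markov's inequality, the draw is a valid $Q_i$ with probability at least $1-4e^{-2}>0.4$. Since $|x^{i+1}|\le|x^i|/2$, the loop ends, with $\sum_i|x^i|\le2|x|$ and $\sum_i|Q_i|\le6|x|$.

*The tree.* Take a maximal set $I\ni s$ of nodes at pairwise hop distance at least $3$. No mode covers two of them, so $|I|\le1+|x|$. Every node is within two hops of $I$, and $G$ is connected. Hence $|I|-1$ paths of at most five hops connect $I$. Each sender of a $Q_i$ needs at most two more edges. Serving a node costs at most $Bc_{\max}/\Lambda$ in expectation, so step 3 costs $O(|x|Bc_{\max}/\Lambda)$.

*Step 4.* Assume inductively that $V\setminus V_i$ is complete when stage $i$ begins. The senders of $Q_i$ are complete by step 3. After the first half of the stage, so are the senders of all modes that are not late. Those modes give each node of $V_i\setminus V_{i+1}$ an $x^i$-coverage above $1/2$. Thus every node to be served has a complete neighbor, and the induction continues.

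Consider the first half-stage that is required to complete a given node. The node hears a Poisson number of transmissions from complete senders, with mean at least $\beta\Lambda/2=8(B+\ln\Delta)$. It needs to be served only if this number is below $B$, which has probability at most $1/\Delta$. Serving therefore costs at most $2|x|Bc_{\max}/\Lambda$ in total. The Poisson transmissions cost at most $8|x|\beta c_{\max}$. Adding these terms proves the theorem. ∎

**Proof of Theorem 4:** *The linear program.* Give rate $2$ to each leaf and rate $2m$ to every other node. The cost is at most $6m^k$. Let $\emptyset\ne X\subseteq V\setminus\{s\}$. If $X$ splits a clique, a perfect link satisfies its constraint.

Otherwise, let $w$ be a highest vertex with $C_w\subseteq X$, and let $j$ be its height. It is not the root, and its parent's clique is disjoint from $X$. Let $\alpha$ be the fraction of the $m^j$ leaves below $w$ that lie in $X$, with $\alpha=1$ if $j=0$. The parent's clique contributes at least

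$$2m\,n_{j+1}\cdot\tfrac12\alpha m^jq_{j+1}=\alpha .$$

For $j\ge1$, the leaves below $w$ that are outside $X$ contribute at least

$$2(1-\alpha)m^j\cdot\tfrac12n_jq_j=1-\alpha .$$

So the rates are feasible.

*Touched vertices.* Consider a protocol with finite expected energy $E$. A tree vertex of height $i$ becomes *touched* when a leaf in its subtree hears a node of height at least $i+2$. A vertex is *clean* if neither it nor any ancestor is ever touched.

A transmission from height $j\ge2$ is heard by $m^jq_j=k/m^{j-1}$ leaves in expectation. Each such reception touches only vertices inside one subtree with $m^{j-2}$ leaves. So the expected number of leaves in subtrees of touched vertices is at most $kE/m$. Consequently, for every $j$,

$$\sum_{w\text{ of height }j}m^j\Pr[w\text{ is not clean}]\le kE/m.\tag{7}$$

*Charging.* When a leaf transmits, find the highest currently touched vertex on its path to the root. If there is one, charge the transmission to that vertex's parent. Let $E_w$ be the expected number of transmissions charged to $w$. Then $\sum_wE_w\le E$.

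Let $w$ have height $j$ with $1\le j\le k-1$. Let $F_w$ be the set of transmissions that are charged to $w$ and heard in $C_w$. The charge is fixed before the reception set is drawn, so

$$\mathbb E|F_w|\le n_jq_jE_w=m^{-j}E_w .$$

We claim that if $w$ is clean, then every journey from $s$ to $C_w$ meets $F_w$. The journey first arrives in $C_w$ from a leaf in the subtree of some child $w'$ of $w$. Earlier, it entered that subtree from the clique of a proper ancestor of $w'$. That clique is not $C_w$, so its height is at least $j+1$. Hence $w'$ was touched before the leaf transmitted. Since $w$ is clean, $w'$ was the highest touched vertex on the leaf's path, and the transmission was charged to $w$. This proves the claim.

A node of $C_w$ therefore has rank at most $|F_w|$ when $w$ is clean, and at most $B$ otherwise. Thus

$$B'\le m^{-j}E_w+B\Pr[w\text{ is not clean}].$$

Multiply by $m^j$ and sum over all $w$ of heights $1,\dots,k-1$. By (7) and $m=Bk^2$,

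$$(k-1)B'm^k\le E+B(k-1)kE/m\le2E .$$

Since $\mathrm{LP}\le6m^k$, the theorem follows. ∎

**Proof of Theorem 5:** The upper bound is Theorem 2. By Lemma 1, the ratio is always at least $1$.

Let $k=\lfloor\ln(n/2)/(2\ln B)\rfloor$. If $k<2$, then $\log n/\log B=O(1)$, and this trivial bound suffices. Otherwise $k^2\le\ln^2n\le B$, so $m\le B^2$. The network of Section VI then has at most $2m^k\le n$ nodes. By Theorem 4, its ratio is at least $(k-1)/12=\Omega(\log n/\log B)$. ∎
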